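# Can the Generic Agent Count Its Own Visits? Contraction Thresholds for Oracle-free Learning in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent learning a stationary Mean-Field Game along one sample path must estimate the mean-field from that path. The Sandbox algorithm of Zaman, Koppel, Bhatt and Başar counts transitions, whereas many other algorithms count visits. We ask whether visit counting converges under the contraction assumption used for Sandbox learning. It does not, and we quantify the failure. Let $d$ be the contraction constant and $S$ the number of states. The threshold in $d$ for convergence with positive probability is $(1+o(1))\pi/S$. For games with uniform equilibrium, the threshold for almost sure convergence is $\exp(-\tilde\Theta(S))$. Over all state spaces, the worst asymptotic error is $\Theta(\sqrt d)$. None of these quantities involves a mixing time or the Lipschitz constant of the transition kernel. Finally, we show that a different use of the same visit counts converges for every $d<1$.

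## 1 INTRODUCTION

Mean-Field Games (MFGs), due to Huang et al. (2006) and Lasry and Lions (2007), reduce a game with many agents to the interaction of one generic agent with a distribution of states, the mean-field. In oracle-free learning, the agent estimates this distribution from its own trajectory and feeds the estimate back into its dynamics.

Two estimators are in use. Sandbox learning (Zaman et al., 2023) estimates the transition matrix and applies it to the current mean-field. Angiuli et al. (2022) and Zhang et al. (2024, 2025) average the indicators of the visited states. The second method is simpler, and the two have the same fixed points. This suggests a question:

> *Under the contraction assumption of Sandbox learning, can the agent discard the transition matrix and use its own visit frequencies as the mean-field?*

The answer is no, however small the contraction constant is. The assumption still controls the error, and it gives convergence below thresholds that we locate.

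### 1.1 Main Results

The contraction assumption constrains one step of the population dynamics, while visit counts follow the invariant law of a frozen Markov chain. Our analysis determines how much the former says about the latter.

1. **Error.** The asymptotic $\ell_1$ error of visit counting is at most $10\sqrt d$. For every $d\in(0,1)$ there is a game in which it is at least $\sqrt d/50$ with positive probability (Theorem 1).
2. **Local threshold.** The equilibrium is linearly stable if $d\le\pi/(S+20)$. If $d>\tan(\pi/S)$, the learner can fail almost surely. In terms of the Dobrushin coefficient $\beta$ at equilibrium, the sharp dimension-free boundary is $d^2+\beta^2=1$ (Theorem 2).
3. **Global threshold.** For a uniform equilibrium, convergence is almost sure if $d\le(9S)^{-S-7}$, and it can fail at $d=100S\,2^{-S/2}$ (Theorem 3).
4. **A repair.** Moving mass from the most under-visited state to the most over-visited state converges for all $d<1$ (Theorem 4).

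The Appendix contains all proofs.

### 1.2 Relevant Literature

The closest analysis is that of **Angiuli et al. (2023)**. They study a visit-based algorithm when the Lipschitz constant of the kernel is less than $S$ times its smallest entry. Conditions that compare interaction strength with mixing go back to **Del Moral and Miclo (2004)**. Our examples fall outside these conditions, and our positive results allow arbitrarily slow mixing and arbitrarily large Lipschitz constants.

**Benaïm (1997)** showed that the occupation measure of a reinforced walk can fail to converge. Our concern is whether this can happen when the population dynamics are a strict contraction. We know of no earlier threshold or error bound in that setting.

| | Counts | Main hypothesis |
|---|---|---|
| Zaman et al. (2023) | transitions | one-step contraction |
| Angiuli et al. (2023) | visits | interaction weaker than mixing |
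| Zhang et al. (2024) | visits | invariant-law map is a contraction |
| Zhang et al. (2025) | visits | small Lipschitz constants |
| Bai et al. (2026) | visits | monotone potential game |
| This work | visits | one-step contraction, with counterexamples above the thresholds |

Appendix A discusses further work and the origins of our techniques.

## 2 FORMULATION & BACKGROUND

Let $\mathcal S$ be a set of $S$ states and $\Delta$ the simplex of distributions on it, written as row vectors. We write $\mathbf 1$ for the all-ones column and $u$ for the uniform distribution. Ratios and inequalities of vectors are entrywise.

The generic agent has finitely many actions, transitions $P(\cdot\mid s,a,\mu)$, and discounted rewards $R(s,a,\mu)$. Let $Q^*_\mu$ be its optimal $Q$-function when the mean-field is frozen at $\mu$. The optimality and consistency operators are
$$\Gamma_1^\lambda(\mu)(a\mid s)\propto e^{\lambda Q^*_\mu(s,a)},\qquad \Gamma_2(\pi,\mu)=\mu P_{\pi,\mu},$$
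where $P_{\pi,\mu}$ is the state transition matrix under policy $\pi$. Put
$$K_\mu=P_{\Gamma_1^\lambda(\mu),\mu},\qquad F(\mu)=\mu K_\mu .$$

**Definition 1** (Cui and Koeppl, 2021). A Boltzmann mean-field equilibrium is a pair $(\Gamma_1^\lambda(\mu^*),\mu^*)$ with $F(\mu^*)=\mu^*$.

Distributions carry the $\ell_1$ norm, and policies the norm $\max_s\sum_a|\pi(a\mid s)|$.

**Assumption 1** (Zaman et al., 2023). $\Gamma_1^\lambda$ is $d_1$-Lipschitz, $\Gamma_2$ is $d_2$-Lipschitz in $\pi$ and $d_3$-Lipschitz in $\mu$, and $d_1d_2+d_3\le d<1$.

Thus $F$ is a $d$-contraction and $\mu^*$ is unique. Our positive results use only this consequence of Assumption 1.

**Assumption 2.** The map $\mu\mapsto K_\mu$ is Lipschitz, and each $K_\mu$ is irreducible. Its invariant law is denoted by $\Pi(\mu)$.

Since softmax policies have full support, irreducibility holds whenever the frozen decision process is communicating. We call a game satisfying both assumptions a *$d$-game*. It is *positive* if every $K_\mu$ has positive entries.

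Our counterexamples specify $K_\mu$ directly, with $P(\cdot\mid s,a,\mu)=K_\mu(s,\cdot)$ and zero reward. Then $d_1=d_2=0$ and $d_3$ is the Lipschitz constant of $F$. The failures we exhibit therefore persist however the policy is learned.

## 3 VISIT-COUNT LEARNING

### 3.1 The learner and its mean flow

To isolate the mean-field update, we give the agent its exact Boltzmann response throughout. The visit-count learner is
$$s_{t+1}\sim K_{\mu_t}(s_t,\cdot),\qquad \mu_t=\frac1t\sum_{l=1}^t\delta_{s_l}.$$
Its mean flow is
$$\dot\mu=\Pi(\mu)-\mu. \tag{1}$$
The Sandbox update with exact estimates instead follows $\dot\mu=F(\mu)-\mu$, which converges at rate $e^{-(1-d)t}$. The two vector fields are related by
$$(\Pi(\mu)-\mu)(I-K_\mu)=F(\mu)-\mu, \tag{2}$$
so $\mu^*$ is the only rest point of either.

If $P$ does not depend on $\mu$, then $\Pi$ is a contraction with constant $d_1d_2/(1-d_3)$, and (1) converges. The question is therefore about population-dependent transitions. The following standard facts connect the learner to (1).

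**Lemma 1.** *In a $d$-game, let $\Lambda$ be the set of limit points of $(\mu_t)$.*

*(a) Almost surely, every point of $\Lambda$ lies on a solution of (1) that is defined for all $t\in\mathbb R$ and stays in $\Lambda$.*

*(b) If the game is positive, any asymptotically stable rest point or periodic orbit of (1) contains $\Lambda$ with positive probability.*

*(c) If the game is positive, (1) is $C^2$ near $\mu^*$, and its linearization has an eigenvalue with positive real part, then $\mathbb P(\mu_t\to\mu^*)=0$.*

### 3.2 A ratio rule

Visit counts can also be compared with the mean-field, rather than averaged into it. Suppose that all entries of all $K_\mu$ are at least a known $\kappa>0$.

**Algorithm 1** (accuracy $\epsilon$, failure probability $\delta$). Put $\zeta_k=2(1-\kappa(1-d)/8)^k$ and $h_k=\kappa\zeta_k/16$. Let $N$ be the first index with $\zeta_N\le(1-d)\epsilon$. Start from any $\mu\in\Delta$, and for $k=0,\dots,N-1$:

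1. Continue the sample path with $\mu$ frozen for $\lceil C\kappa^{-6}h_k^{-2}\log(2SN/\delta)\rceil$ steps, where $C$ is an absolute constant. Let $\hat p$ be the visit frequencies of these steps.
2. Let $i$ maximize and $j$ minimize $\mu(s)/\hat p(s)$.
3. Move mass $\min(h_k,\mu(i))$ from $i$ to $j$.

The algorithm returns the final $\mu$.

## 4 THRESHOLDS AND ERROR BOUNDS FOR VISIT-COUNT LEARNING

We begin with two lemmas on the relation between $\mu K$ and the invariant law of $K$. The first gives constraints.

**Lemma 2.** *Let $K$ be irreducible with invariant law $p$, let $\mu>0$, and put $\nu=\mu K$.*

*(a) $\sum_s p(s)\log(\mu(s)/\nu(s))\le0$.*

*(b) If $c>0$ and $\{p/\mu>c\}\subseteq A\subseteq\{p/\mu\ge c\}$, then $\mu(A)\le\nu(A)$.*

The second constructs kernels with a prescribed $F$ and a prescribed limit cycle. Given $F$ and a curve $\gamma$, write $\nu(t)=F(\gamma(t))$. A *trap* on a closed time interval consists of a set $B\subsetneq\mathcal S$ and a continuous family of irreducible stochastic matrices $L(t)$ on $B$ such that, throughout the interval,
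$$\gamma(t)|_B\,L(t)<\nu(t)|_B .$$
The *law* of the trap is the invariant law of $L(t)$, extended by zero.

**Lemma 3.** *Let $S\ge4$ and let $F$ be a $d$-contraction from $\Delta$ into its interior. Let $\gamma$ be a periodic Lipschitz curve in the interior of $\Delta$ that avoids the fixed point of $F$. Suppose that a period splits into finitely many closed intervals, each with finitely many traps, such that $\gamma+\dot\gamma$ is almost everywhere a convex combination of $\nu(t)$ and the laws of the current traps.*

*Then for every $\eta>0$ there is a positive $d$-game with one-step map $F$ for which (1) has an asymptotically stable periodic orbit in the $\eta$-neighborhood of $\gamma$.*

We can now state the main results. The first determines the worst-case error up to a constant factor.

**Theorem 1.** *(a) In every $d$-game, $\limsup_t\|\mu_t-\mu^*\|_1\le10\sqrt d$ almost surely.*

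*(b) For every $d\in(0,1)$ there is a positive $d$-game in which, with positive probability, the convex hull of $\Lambda$ is at $\ell_1$ distance at least $\sqrt d/50$ from $\mu^*$.*

By part (b), averaging the iterates does not remove the error. For comparison, one application of $F$ to any distribution has error at most $2d$.

The next theorem concerns local stability. Let $\beta=\frac12\max_{s,s'}\|K_{\mu^*}(s,\cdot)-K_{\mu^*}(s',\cdot)\|_1$.

**Theorem 2.** *(a) Consider a $d$-game with $F$ differentiable at $\mu^*$. If*
$$d\le\frac{\pi}{S+20}\qquad\text{or}\qquad d^2+\beta^2<1,$$
*then $\mu^*$ is linearly stable for (1). If the game is also positive, then $\mathbb P(\mu_t\to\mu^*)>0$.*

*(b) If $S\ge5$ and $\tan(\pi/S)<d<1$, there is a positive $d$-game on $S$ states, with affine $F$ and $\mu^*=u$, in which $(\mu_t)$ almost surely does not converge. Such a game also exists, for some $S$, with any prescribed $d,\beta\in(0,1)$ satisfying $d^2+\beta^2>1$.*

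Almost sure convergence requires a much smaller $d$.

**Theorem 3.** *(a) Let $m=\min_s\mu^*(s)$. In a $d$-game with $d\le(m/9)^{S+7}$, we have $\mu_t\to\mu^*$ almost surely.*

*(b) For $S\ge40$ and $d=100S\,2^{-S/2}$, there is a positive $d$-game on $S$ states, with affine $F$ and $\mu^*=u$, in which $(\mu_t)$ fails to converge with positive probability.*

The limit cycle in part (b) is necessarily small, by Theorem 1(a).

**Corollary 1.** *Consider positive games on $S\ge40$ states with $\mu^*=u$ and $F$ differentiable at $u$. Let $d_S^{+}$ be the supremum of the $d$ for which the learner converges with positive probability in every such $d$-game. Define $d_S^{\rm as}$ likewise for almost sure convergence. Then*
$$\frac{\pi}{S+20}\le d_S^{+}\le\tan\frac\pi S,\qquad (9S)^{-S-7}\le d_S^{\rm as}\le100S\,2^{-S/2}.$$

These failures come from the averaging rule. The counts themselves carry enough information.

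**Theorem 4.** *In any $d$-game with $K_\mu(s,s')\ge\kappa$, Algorithm 1 returns $\mu$ with $\|\mu-\mu^*\|_1\le\epsilon$ with probability at least $1-\delta$. It uses one sample path of length $\tilde O(\kappa^{-9}(1-d)^{-3}\epsilon^{-2})$.*

We have not optimized the powers of $\kappa$ and $1-d$.

## 5 A SIX-STATE EXAMPLE

Failure requires neither many states nor slow mixing. Place six states on a ring, and let $C$ be the clockwise shift. Near $\mu=u$, let the agent move clockwise with probability $3/4$, and otherwise jump to a state drawn from $u+3\mu(C^{-1}-C)$. Section B.5 extends this kernel to all of $\Delta$, with
$$F(\mu)=\tfrac14u+\tfrac34\mu C^{-1}.$$
Here $d=\beta=3/4$, and the Sandbox flow converges at rate $e^{-t/4}$. The linearization of (1) has the eigenvalues $(1\pm15\sqrt3\,i)/26$. Hence the visit frequencies almost surely have no limit.

## 6 CONCLUSION & FUTURE WORK

One-step contraction does not justify replacing transition counts by averaged visit counts. It guarantees an error of order $\sqrt d$, local stability up to $d\approx\pi/S$, and global convergence only for exponentially small $d$.

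Three questions remain open. Our bounds on $\log(1/d_S^{\rm as})$ differ by a factor of order $\log S$. We do not know whether Theorem 3(a) needs the dependence on $m$. Finally, our positive results assume exact Boltzmann responses, and finite-time versions with concurrent $Q$-learning would be useful.

# Appendix

## A EXTENDED LITERATURE

The iteration $\mu\mapsto\mu K_\mu$ is a nonlinear Markov chain. Butkovsky (2014) gives contraction criteria for such chains, and Neumann (2020) gives a continuous-time example with periodic marginals. In our examples the marginals converge geometrically, and only the self-interacting chain cycles. For diffusions, Du et al. (2023) and Bai et al. (2026) justify self-interacting approximations under structural conditions.

Several of our techniques have classical sources:

- Lemma 2(a) expresses the vanishing of the Donsker and Varadhan (1975) functional at the invariant law.
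- Lemma 3 uses the fast-switching argument of relaxed control.
- Theorem 2(a) develops the polygon method of Dmitriev and Dynkin (1946), replacing their eigenvalue bound by a perimeter inequality.
- The use of subspaces in Theorem 3(a) is inspired by boundedness proofs for successive projections (Aharoni et al., 1984).
- The binary weights in Theorem 3(b) resemble constructions of threshold gates with large weights (Muroga, 1971).
- Algorithm 1 is a relaxation of Gauss–Southwell type.

## B Proofs of Results in Sections 3 and 4

### B.1 Proof of Lemma 1

We use the usual Poisson-equation reduction, as in Benaïm et al. (2013, Section 3.3). The matrix $Z_\mu=(I-K_\mu+\mathbf 1\Pi(\mu))^{-1}$ is Lipschitz in $\mu$ and satisfies $Z_\mu-K_\mu Z_\mu=I-\mathbf 1\Pi(\mu)$. Write $K_t,Z_t$ for the values at $\mu_t$, and set
$$\xi_{t+1}=Z_t(s_{t+1},\cdot)-(K_tZ_t)(s_t,\cdot),\qquad y_t=\mu_t+\frac{(K_tZ_t)(s_t,\cdot)-\Pi(\mu_t)}{t}.$$
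Extend $\Pi$ to the affine hull of $\Delta$ by nearest-point projection. Then $y_t-\mu_t=O(1/t)$ and
$$y_{t+1}-y_t=\frac{\Pi(y_t)-y_t+\xi_{t+1}+O(1/t)}{t+1},$$
where the $\xi_t$ are bounded martingale differences.

For a bounded recursion of this form, the limit set is almost surely invariant under the flow (Benaïm, 1999, Section 4 and Theorem 5.7). This gives (a).

An attractor contains the limit set with positive probability if every neighborhood of some point of its basin can be reached at arbitrarily late times (Benaïm, 1999, Theorem 7.3). In a positive game every finite continuation of the path is possible, so this gives (b).

Convergence to a linearly unstable rest point of a locally $C^2$ field has probability zero if the conditional noise covariance is uniformly nondegenerate (Brandière and Duflo, 1996). For nonconstant $f$, the function $Z_\mu f$ is nonconstant. Positivity and compactness therefore bound the conditional variance of $\xi_{t+1}f$ from below. This gives (c). ∎

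### B.2 Proof of Lemma 2

(a) The time reversal $K^*(s',s)=p(s)K(s,s')/p(s')$ is stochastic, preserves $p$, and satisfies $\nu/p=K^*(\mu/p)$. Jensen's inequality gives $\sum p\log(\nu/p)\ge\sum p\log(\mu/p)$.

(b) We have $\mu\le p/c$ on $A$ and $\mu\ge p/c$ off $A$. Hence
$$\nu(A)-\mu(A)=\sum_{s\notin A}\mu(s)K(s,A)-\sum_{s\in A}\mu(s)K(s,A^c)$$
is at least $1/c$ times the same expression for $p$, which is zero. ∎

### B.3 Proof of Lemma 3

We first follow $\gamma$ using a time-dependent kernel. We then make the resulting curve embedded, so that time can be read from position.

*Step 1: a time-dependent kernel.* Let $T$ be the period. Shrink $\eta$ so that the tube $\|\mu-\gamma(t)\|_1\le\eta$ lies in the interior, avoids the fixed point, and satisfies $\mu|_BL(t)<F(\mu)|_B$ for every current trap.

For a trap, define $K^0(t,\mu)$ as follows. Its rows in $B$ are those of $L(t)$, extended by zero. Each other row is the positive probability vector
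$$\frac{F(\mu)-\mu|_BL(t)}{\mu(B^c)}.$$
Then $\mu K^0=F(\mu)$, and the unique invariant law of $K^0$ is the law of the trap. For the remaining option $\nu(t)$, take $K^0=\mathbf 1F(\mu)$. Its invariant law is within $d\|\mu-\gamma(t)\|_1$ of $\nu(t)$.

Subdivide the period finely. In each subinterval use the options in turn, each for a fraction of time equal to its average weight in the convex combination. The resulting law $\tilde p(t)$ converges weakly to $\gamma+\dot\gamma$ as the subdivision is refined. Thus, for any $\eta'>0$, we can arrange that
$$\tilde\gamma(t)=\int_{-\infty}^te^{t'-t}\tilde p(t')\,dt'$$
stays within $\eta'$ of $\gamma(t)$.

Put $K(t,\mu)=(1-\alpha(t))K^0(t,\mu)+\alpha(t)\mathbf 1F(\mu)$. Here $\alpha(t)\in(0,1]$ is continuous and periodic, equals 1 at switching times, and is very small outside short intervals around them. This kernel is positive, continuous, Lipschitz in $\mu$, and satisfies $\mu K=F(\mu)$. By compactness and uniqueness of the invariant law of $K^0$, we can choose $\alpha$ so that the invariant law $q$ of $K$ obeys
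$$\|q(t,\mu)-\tilde p(t)\|_1\le d\|\mu-\gamma(t)\|_1+e(t),\qquad\int_0^Te\le\eta'.$$
For $t\le T$, and while it stays in the tube, a solution of $\dot\mu=q(t,\mu)-\mu$ therefore satisfies
$$\|\mu(t)-\tilde\gamma(t)\|_1\le e^{-(1-d)t}\|\mu(0)-\tilde\gamma(0)\|_1+(T+1)\eta'.$$
For small $\eta'$, the period map sends the ball of radius $\eta/2$ about $\tilde\gamma(0)$ into itself. Brouwer's theorem gives a periodic $C^1$ solution $\gamma_1$ strictly inside the tube.

*Step 2: an embedded curve.* Call a pair $(\mu,q)$ of distinct distributions *feasible* if some positive stochastic $K$ has $\mu K=F(\mu)$ and $qK=q$. Let $K_0$ witness one such pair. For nearby pairs, choose columns $a,b$ smoothly with $\mu a=qb=1$ and $\mu b=qa=0$. Then
$$K=K_0+a\,(F(\mu)-\mu K_0)+b\,(q-qK_0)$$
is a witness. So feasibility is an open condition, and witnesses can locally be chosen Lipschitz.

Since $\gamma_1$ avoids the fixed point, $\dot\gamma_1\neq0$ and $(\gamma_1,\gamma_1+\dot\gamma_1)$ is feasible. In dimension $S-1\ge3$, Whitney's theorem approximates $\gamma_1$ in $C^1$ by a smooth embedded closed curve $\gamma_2$. A close enough approximation has the same feasibility property.

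*Step 3: removing time.* On a thin tubular neighborhood of $\gamma_2$, let $\phi(\mu)$ be the parameter of the nearest point in Euclidean distance. Put $q(\mu)=(\gamma_2+\dot\gamma_2)(\phi(\mu))$. The pairs $(\mu,q(\mu))$ are feasible. The conditions on a witness are convex, so a partition of unity gives a locally Lipschitz witness $K_\mu$. Outside a smaller neighborhood, use a cutoff to interpolate to $\mathbf 1F(\mu)$.

Near $\gamma_2$ we now have $\Pi=q$, so $\gamma_2$ is an orbit of (1). Let $D$ be the Euclidean distance to it. Since $\mu-\gamma_2(\phi)$ is orthogonal to $\dot\gamma_2(\phi)$,
$$\tfrac12\tfrac{d}{dt}D^2=\langle\mu-\gamma_2,\ \gamma_2+\dot\gamma_2-\mu\rangle=-D^2 .$$
The orbit is asymptotically stable. ∎

### B.4 Proof of Theorem 1

**(a)** We track a truncated relative entropy between $\mu$ and $F(\mu)$. By Lemma 1(a), it suffices to treat a solution of (1) that stays in $\Delta$ for all $t\in\mathbb R$. Such a solution is an average of past values of $\Pi$, so it stays in a compact subset of the interior. The same is then true of $\nu=F(\mu)$. Moreover, $\|\dot\nu\|_1\le d\|\dot\mu\|_1\le2d$ almost everywhere.

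Set
$$r=\mu/\nu,\qquad f(r)=\int_1^r\min(\log x,2)\,dx,\qquad V=\sum_s\nu(s)f(r(s)).$$
Explicitly, $f(r)=r\log r-r+1$ for $r\le e^2$, and $f(r)=2r+1-e^2$ otherwise. It follows that
$$f-rf'=1-\min(r,e^2),\qquad rf'-r+1\ge f/2,\qquad f\ge(\sqrt r-1)^2 .$$
Differentiation gives
$$\dot V=\sum\Pi(\mu)f'(r)-\sum\nu\,(rf'(r)-r+1)-\sum\dot\nu\,\min(r,e^2).$$
The first sum is nonpositive by Lemma 2(a). The last has absolute value at most $e^2d$, because $\dot\nu$ sums to zero. Thus $\dot V\le-V/2+e^2d$.

Since $V$ is bounded on $\mathbb R$, we get $V\le2e^2d$. By Cauchy–Schwarz, $\|\mu-\nu\|_1\le2\sqrt V\le8\sqrt d$. Finally, $\|\nu-\mu^*\|_1\le2d$.

**(b)** The game has three kinds of states. *Pair* states hold a constant error of order $\varepsilon$. *Engine* states, of total mass $\varepsilon^2/2$, sustain that error. *Clock* states determine which engine state is active.

Choose $\varepsilon\in[\sqrt d/20,\sqrt d/16]$ with $1/(4\varepsilon)$ an integer. Define $b$ by $3b=\frac12-\frac\varepsilon4-\frac{\varepsilon^2}2$, so that $b>1/7$. Choose a smooth simple closed curve $c:\mathbb R/\mathbb Z\to\mathbb R^3$ with coordinate sum $3b$ and constant $\ell_1$ speed $1/4$, lying within $\varepsilon^2/16$ of $(b,b,b)$. A tightly folded curve has these properties. Each coordinate of $\dot c$ is at most $1/8$ in absolute value, so $c+\dot c>0$.

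Take $n\ge\varepsilon^{-2}$ so large that $\|c(t)-c(t')\|_1\ge1/(8n)$ whenever $t,t'$ are at circular distance at least $1/n$. Put $a=\varepsilon/n$, $M=1/(4a)$, and $I_l=[l/n,(l+1)/n]$.

There are three clock states, $n$ engine states $l\in\mathbb Z_n$, and $2M$ pair states $j^\pm$. Define a curve $\gamma$ and a vector $\nu^0$ by the following table.

| | clock | $j^+$ | $j^-$ | $l$ |
|---|---|---|---|---|
| $\gamma(t)$ | $c(t)$ | $a(1+\varepsilon)$ | $a$ | $g_l(t)$ |
| $\nu^0$ | $b+\varepsilon^2/8$ each | $a$ | $a(1+\varepsilon)$ | $0$ |

Here $g_l$ is the 1-periodic solution of $\dot g_l+g_l=\frac{\varepsilon^2}2\mathbf 1_{I_l}$. Hence $\sum_lg_l=\varepsilon^2/2$ and
$$0<g_l\le\frac{\varepsilon^2}{2n(1-e^{-1})}\le\varepsilon a .$$
The curve $\gamma$ has mass 1, and $\nu^0$ has mass $1-\varepsilon^2/8$. Fix a clock state $o$, and define
$$F(\mu)=\nu^0+\frac{\varepsilon^2}8u+\sum_lh_l(\mu)(\delta_l-\delta_o),\qquad h_l(\mu)=\frac d8\Big(\frac1{16n}-\operatorname{dist}_1\big(\mu|_{\rm clock},c(I_l)\big)\Big)_+ .$$
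By the choice of $n$, at most two of the $h_l$ are nonzero at any point. At most four therefore contribute to $F(\mu)-F(\mu')$, and $F$ is $d$-Lipschitz. Also $\sum_l h_l\le\varepsilon^2/16$, so $F>0$.

On $I_l$ we use three kinds of traps.

- Each clock state $s$ is a trap by itself, since $\gamma(s)<\nu(s)$. Give it weight $(c+\dot c)(s)$.
- Each $\{j^+,j^-\}$ is a trap with $L$ the swap, since $\gamma(j^\pm)<\nu(j^\mp)$. Give it weight $2a$.
- Each $\{l,j^+\}$ is a trap with both rows of $L$ equal to $(2\varepsilon,1)/(1+2\varepsilon)$. Indeed $\gamma|_BL\le(2\varepsilon a,a)$, while $\nu(l)>d/(128n)\ge2\varepsilon a$ and $\nu(j^+)>a$. Give it weight $a\varepsilon(1+2\varepsilon)$.

This combination puts mass $a(1+\varepsilon)$ on $j^+$, mass $a$ on $j^-$, and mass $2Ma\varepsilon^2=\varepsilon^2/2$ on $l$. It therefore equals $\gamma+\dot\gamma$.

On the pair states, both $F$ and $\gamma$ are constant. These coordinates alone contribute at least $2Ma\varepsilon=\varepsilon/2\ge\sqrt d/40$ to $\|\gamma-\mu^*\|_1$. Apply Lemma 3 with $\eta=\sqrt d/200$, and then Lemma 1(b). ∎

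### B.5 Proof of Theorem 2

**(a)** We show that an eigenvalue cannot cross the imaginary axis. Let $J=DF(\mu^*)$, $K=K_{\mu^*}$ and $G=I-K$, acting on zero-sum row vectors. There $G$ is invertible, and $J$ and $K$ have $\ell_1$ norms at most $d$ and $\beta$. By (2), the linearization of (1) is $-(I-J)G^{-1}$.

For $J=0$, all eigenvalues have negative real part. Suppose stability fails. After multiplying $J$ by a factor in $(0,1]$, there is then a purely imaginary eigenvalue. It is nonzero because $I-J$ is invertible. Pass to the dual space of functions modulo constants, and conjugate if necessary. We obtain a nonconstant $f:\mathcal S\to\mathbb C$ and $\omega>0$ such that
$$g:=f-i\omega Gf\quad\text{represents }Jf. \tag{3}$$

Let $h(\theta)=\max_s\operatorname{Re}(e^{-i\theta}f(s))$ be the support function of the convex hull of $f(\mathcal S)$. Its perimeter is
$$\operatorname{per}(f)=\int_0^{2\pi}h=\frac12\int_0^{2\pi}\operatorname{osc}\operatorname{Re}(e^{-i\theta}f)\,d\theta,$$
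where osc is the maximum minus the minimum. This is a complex norm on functions modulo constants. The dual of the $\ell_1$ norm on zero-sum vectors is half the oscillation, and $J,K$ are real. Hence
$$\operatorname{per}(g)\le d\operatorname{per}(f),\qquad\operatorname{per}(Kf)\le\beta\operatorname{per}(f).$$
By (3), $(1-i\omega)f=g-i\omega Kf$. So $\sqrt{1+\omega^2}\le d+\omega\beta$, which forces $d^2+\beta^2\ge1$.

It remains to show that $d>\pi/(S+20)$. Write $\ell=\operatorname{per}(f)$ and $\ell'=\operatorname{per}(g)$, and let $q$ be the support function of $ig(\mathcal S)$.

The circle splits into at most $S$ arcs, on each of which a fixed state $s$ attains $h$. On such an arc, $h''=-h$ and $h'=\operatorname{Im}(e^{-i\theta}f(s))$. Since $K$ is stochastic and $s$ is a maximizer, $\operatorname{Re}(e^{-i\theta}Gf(s))\ge0$. By (3),
$$h'\ge\operatorname{Im}(e^{-i\theta}g(s))\ge-q .$$
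Thus $\psi=h'+q$ is nonnegative, and $\int\psi=\ell'$.

Inside each arc, $\psi'=-v$, where $v=h-q'$ has mean $\ell/2\pi$. As a distribution on the circle,
$$v'=\psi-(q+q'').$$
Both terms are nonnegative measures of mass $\ell'$, the second because $q$ is a support function. Hence $v\ge\ell/2\pi-\ell'$ almost everywhere.

On an arc with right endpoint $\theta_1$, it follows that $\psi(\theta)\ge(\ell/2\pi-\ell')_+(\theta_1-\theta)$. The squares of the arc lengths sum to at least $4\pi^2/S$. Integrating, we obtain
$$\ell'\ge\Big(\frac\ell{2\pi}-\ell'\Big)\frac{2\pi^2}S .$$
Therefore $d\ge\ell'/\ell\ge\pi/(S+2\pi^2)>\pi/(S+20)$. This proves stability under either hypothesis. Lemma 1(b) gives the last assertion.

**(b)** Let $C$ be the cyclic shift, and for an integer $k$ put $F(\mu)=(1-d)u+d\mu C^k$. Fix $\beta<1$. Let $\chi:\Delta\to[0,1]$ be smooth, equal to 1 near $u$, and supported where $F(\mu)>\beta\mu C$. The kernel
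$$K_\mu=\chi(\mu)\beta C+\mathbf 1\big(F(\mu)-\chi(\mu)\beta\mu C\big)$$
is positive, satisfies $\mu K_\mu=F(\mu)$, and has Dobrushin coefficient $\beta$ at $u$. By (2), the flow is linear near $u$, with eigenvalues
$$-\frac{1-dw^k}{1-\beta w},\qquad w^S=1,\ w\ne1 .$$

For $w=e^{2\pi i/S}$ and $\beta\uparrow1$, the real part tends to
$$-\frac12\Big(1+d\,\frac{\sin((2k-1)\pi/S)}{\sin(\pi/S)}\Big).$$
Choose $k$ with $(2k-1)\pi/S$ within $\pi/S$ of $3\pi/2$. The limit is then positive if $d>\tan(\pi/S)$.

For the second assertion, take $S$ to be a large prime. We can choose $w$ near $e^{i\arccos\beta}$ and $w^k$ near $e^{-i\arccos d}$. The argument of $(1-dw^k)/(1-\beta w)$ is then near $\arcsin d+\arcsin\beta$, which lies in $(\pi/2,\pi)$ when $d^2+\beta^2>1$.

In both cases Lemma 1(c) excludes convergence to $u$, and Lemma 1(a) excludes every other limit. ∎

### B.6 Proof of Theorem 3

**(a)** In logarithmic coordinates, Lemma 2(b) says that the flow moves only along indicators of sets with almost no excess mass. We combine this with a maximum principle on the limit set $\Lambda$.

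*Coordinates.* Let $R=\max_{\mu\in\Lambda}\|\mu/\mu^*-1\|_\infty$. By Theorem 1(a), $R\le10\sqrt d/m\le1/2$. Suppose that $R>0$.

Use the inner product $\langle f,g\rangle=\sum\mu^*fg$, with norm $|\cdot|$. Let $x$ be $\log(\mu/\mu^*)$ minus its $\mu^*$-mean. On $\Lambda$,
$$\|x-(\mu/\mu^*-1)\|_\infty\le2R^2 .$$
Put $p=\Pi(\mu)$ and $\delta=dR+2R^2$. Every set $A$ as in Lemma 2(b) has $\mu(A)\le F(\mu)(A)\le\mu^*(A)+dR$. Hence
$$\langle x,\mathbf 1_A\rangle\le\delta. \tag{4}$$
Modulo constants, $\dot x=p/\mu$. This is a combination, with strictly positive coefficients, of the indicators of the nontrivial upper level sets of $p/\mu$.

*Weights on subspaces.* Let $E$ range over subspaces that contain $\mathbf 1$ and are spanned by indicators. Let $\operatorname{vol}(E)$ be the least volume of a parallelepiped spanned by a basis of indicators. A nonsingular integer Gram matrix has determinant at least 1, so $m^{S/2}\le\operatorname{vol}(E)\le1$. Put
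$$b_E=\frac{3^{\dim E-1}}{\operatorname{vol}(E)}\le\bar b:=3^{S-1}m^{-S/2},\qquad c_E=\delta^2(b_E-1)^2 .$$
If $\mathbf 1_A$ is at distance $\varrho\in(0,1]$ from $E$, then $E'=E+\mathbb R\mathbf 1_A$ satisfies $b_{E'}\ge3b_E/\varrho$.

*Maximum principle.* Let $P_E$ be the orthogonal projection onto $E$. Choose $\mu\in\Lambda$ and $E$ to maximize
$$W=|x-P_Ex|^2+c_E .$$
Comparison with the subspace $\mathbb R\mathbf 1$ gives $|P_Ex|\le\delta(b_E-1)$.

Let $A$ be an upper level set with $\mathbf 1_A\notin E$. By (4), $\langle x-P_Ex,\mathbf 1_A\rangle\le\delta b_E$. Comparison with $E'$ gives
$$|\langle x-P_Ex,\mathbf 1_A\rangle|\ge\varrho\sqrt{c_{E'}-c_E}\ge\varrho\delta(b_{E'}-b_E)\ge2\delta b_E .$$
So $\langle x-P_Ex,\mathbf 1_A\rangle<0$.

The solution through $\mu$ stays in $\Lambda$ in both time directions. Maximality therefore gives $\dot W=2\langle x-P_Ex,\dot x\rangle=0$. Level sets with indicator in $E$ contribute zero to this derivative, and all others contribute negatively. Hence every upper level set has its indicator in $E$.

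*Conclusion.* For any state $s$, let $A=\{p/\mu>p(s)/\mu(s)\}$, and apply (4) to $A\cup\{s\}$. This gives
$$\mu^*(s)x(s)\le\delta-\langle P_Ex,\mathbf 1_A\rangle\le\delta\bar b .$$
Since $x$ has mean zero, $|x|\le S\delta\bar b/m$ at the maximizer. At every point of $\Lambda$ we have $|x|^2\le\max W$, so $|x|\le2S\delta\bar b/m$. Using $\|x\|_\infty\le|x|/\sqrt m$ and $\delta\le21R\sqrt d/m$, we get
$$R\le3S\bar b\,m^{-3/2}\delta\le21S\,3^Sm^{-(S+5)/2}\sqrt d\;R\le21\cdot3^{-7}R .$$
The last step uses $Sm\le1$. This contradiction shows that $\Lambda=\{\mu^*\}$.

**(b)** Two coordinates will rotate. The others stay fixed and form a binary ruler, whose subset sums resolve the rotating coordinates to exponentially high precision.

*The curve.* Put $k=\lfloor S/2\rfloor-4$. Take states $(i,\pm)$ for $i\in\{a,b,*,0,\dots,k\}$, and one spare state if $S$ is odd. For a vector $v$ indexed by $i$, let $\hat v(i,\pm)=\pm v_i$, with value zero at the spare state. Let $O$ rotate the $(a,b)$-plane by a right angle and annihilate the other coordinates. Define
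$$F(\mu)=u+d\,\widehat{O\xi},\qquad\xi_i=\tfrac12\big(\mu(i,+)-\mu(i,-)\big).$$
This is an affine $d$-contraction fixing $u$. It is positive because $d/2<1/S$.

Let $\zeta(t)$ have coordinates
$$\zeta_a=\cos\omega t,\quad\zeta_b=\sin\omega t,\quad\zeta_j=2^{-j},\quad\zeta_*=\tfrac32\,2^{-k},$$
and put $\gamma=u+\varepsilon\,\widehat{(I-dO)^{-1}\zeta}$. With $\nu=F(\gamma)$, direct calculation gives
$$\gamma-\nu=\varepsilon\hat\zeta,\qquad\gamma+\dot\gamma=\nu+\varepsilon\hat v,\qquad v=\zeta+\frac{\omega}{1+d^2}\,w,\qquad w=O\zeta+dO^2\zeta .$$
The vector $w$ is supported on $\{a,b\}$, has Euclidean norm at most $\sqrt2$, and satisfies $\zeta\cdot w=-d$.

*Claim.* For large $\omega$ and all $t$, the vector $v+\zeta$ is a nonnegative combination of vectors $\sigma\in\{0,\pm1\}^{k+4}$ with $\sigma\cdot\zeta<0$.

By Farkas' lemma, it suffices to show that $y\cdot(v+\zeta)\le0$ for every nonzero $y$ with $\sigma\cdot y\le0$ for all such $\sigma$. Put $T_j=\sum_{i=j}^ky_i$. The strict inequalities among signed sums of $\zeta$ imply
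$$0\le y_j-T_{j+1}\le y_*\le y_{k-1},\qquad|y_a|,|y_b|\le T_0 .$$
So $T_0>0$, and we normalize to $T_0=2$. These inequalities give $(T_j-y_*)/2\le T_{j+1}\le T_j/2$. It follows in turn that
$$y_*\le D:=4\cdot2^{-k},\qquad2^{1-j}-D\le T_j\le2^{1-j},\qquad|y_j-2^{-j}|\le D .$$

Each of $\zeta_a,\zeta_b$ lies strictly between two signed sums of $\zeta_0,\dots,\zeta_k$ that are within $2^{-k}$ of it. Hence $|y_a-\zeta_a|,|y_b-\zeta_b|\le(k+2)D$. Since $D<91\cdot2^{-S/2}$,
$$y\cdot w\le-d+2(k+2)D\le-d+SD\le-d/20 .$$
The quantity $y\cdot\zeta$ is bounded uniformly in $y$ and $t$. Taking $\omega$ large proves the claim.

*The traps.* Let $\mathcal K_t$ be the cone generated by $\pm\mathbf 1$ and the indicators $\mathbf 1_B$ with $\hat\zeta(B)<0$. For $\sigma$ as in the claim,
$$\hat\sigma=\mathbf 1_{\{\hat\sigma=1\}}+\mathbf 1_{\{\hat\sigma\ge0\}}-\mathbf 1,$$
and both sets have $\hat\zeta$-mass $\sigma\cdot\zeta<0$. Thus $\hat v+\hat\zeta\in\mathcal K_t$.

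Next, $-\hat\zeta$ is interior to $\mathcal K_t$. To see this, let $y$ be in the polar cone, so that $\sum_s y(s)=0$. Singletons and their complements give $y(s)\hat\zeta(s)\ge0$ for all $s$. If all these products vanish, then $y=0$ on the support of $\hat\zeta$. Pairing each remaining state with a state where $\hat\zeta<0$ then gives $y\le0$, so $y=0$. Hence $y\cdot\hat\zeta>0$ for every nonzero polar $y$.

Consequently $\hat v$ is interior to $\mathcal K_t$. As $\varepsilon\to0$, we have $\hat v/\nu\to S\hat v$ uniformly in $t$. By compactness, for small $\varepsilon$ a period splits into finitely many closed intervals on which
$$\varepsilon\hat v/\nu=\sum_Bc_B\mathbf 1_B-c\mathbf 1,\qquad0\le c_B=O(\varepsilon),$$
with $\hat\zeta(B)<0$ throughout the interval. Summing against $\nu$ gives $c=\sum_Bc_B\nu(B)$. Therefore
$$\gamma+\dot\gamma=(1-c)\nu+\sum_Bc_B\,\nu(B)\,\frac{\nu|_B}{\nu(B)},$$
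which is a convex combination for small $\varepsilon$. Since $\gamma(B)<\nu(B)$, each $B$ is a trap with all rows of $L$ equal to $\nu|_B/\nu(B)$. Lemma 3 and Lemma 1(a),(b) finish the proof. ∎

Corollary 1 follows from Theorems 2 and 3 with $m=1/S$.

### B.7 Proof of Theorem 4

The extreme ratios identify coordinates where the sign of the residual $z=\mu-F(\mu)$ is known.

Fix an episode, and write $K=K_\mu$, $p=\Pi(\mu)\ge\kappa$, $r=\mu/p$ and $h=h_k$. The Dobrushin coefficient of $K$ is at most $1-\kappa$. So the Poisson equation for a state indicator has a solution with oscillation at most $1/\kappa$. By Azuma's inequality, an episode of $n$ steps gives, from any initial state,
$$\|\hat p-p\|_\infty=O\Big(\kappa^{-1}\sqrt{\log(2SN/\delta)/n}\Big)$$
with probability at least $1-\delta/N$. For large $C$ this is at most $\kappa^2h/4$, and then $\|\mu/\hat p-r\|_\infty\le h/2$. With probability at least $1-\delta$, this holds in every episode.

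On that event, $r(i)\ge\max r-h$. Hence
$$z(i)=\sum_sp(s)K(s,i)\,(r(i)-r(s))\ge\kappa(\max r-1)-h .$$
Likewise, $-z(j)\ge\kappa(1-\min r)-h$. Both $\max r-1$ and $1-\min r$ are at least $\frac12\|\mu-p\|_1$, which is at least $\frac14\|z\|_1$ by (2).

We prove by induction that $\|z\|_1\le\zeta_k$ at the start of episode $k$. This holds for $k=0$.

If $\|z\|_1\ge\zeta_k/2$, then $z(i)\ge h$ and $z(j)\le-h$. In particular, $\mu(i)\ge h$. With $F(\mu)$ held fixed, the transfer lowers $\|z\|_1$ by $2h$. It changes $F(\mu)$ by at most $2dh$. The new residual is therefore at most $\zeta_k-2(1-d)h=\zeta_{k+1}$.

Otherwise, the new residual is at most $\zeta_k/2+4h\le\zeta_{k+1}$.

At the end, $\|\mu-\mu^*\|_1\le\zeta_N/(1-d)\le\epsilon$. The path length follows from $N=\tilde O(\kappa^{-1}(1-d)^{-1})$ and $h_k\ge\kappa(1-d)\epsilon/16$ for $k<N$. ∎
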